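# Exact Checking for Cloud Computing: Generalised Eigenvalues and Cholesky Pivots without Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Annotated data stream protocols let a client with very little memory check linear algebra done by an untrusted server. The known protocols for Cholesky decomposition and generalised eigenvalues certify rounded answers. We show that exact eigenvalues and pivots need almost no more communication. For $n\times n$ matrices with $L$-bit integer entries, we give one-message protocols for the polynomial $\det(\lambda B-A)$ and for the list of all leading principal minors. They use $n^{2+o(1)}L$ bits of proof and $O(\log nL)$ bits of verifier memory, which is essentially optimal. Existing techniques need about $n^3L$ bits. The main tool is a lemma giving every nonsingular matrix over $\mathbb Z[\lambda]$ a small adjugate, up to an error of low rank. Soundness is unconditional, but we do not know how to find the proofs in polynomial time.

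## 1 Introduction

A client who outsources a statistical computation would like to check the result without redoing it. Cormode and Hickey (2018) showed how to do this for regression, principal component analysis (PCA) and linear discriminant analysis (LDA), with the client storing only a few fingerprints. Their checks for eigenvalues and Cholesky factors rely on rounding. The server sends an approximate factorisation, and the client confirms that the residual is small. For $n\times n$ matrices with $L$-bit entries, accuracy $\epsilon$ costs about $n^2(L+\log(1/\epsilon))$ bits.

Is the rounding necessary? Some questions have no tolerance: whether a matrix is positive semi-definite, whether two components have equal variance, or how many eigenvalues exceed a threshold. A nonzero eigenvalue can be as small as $2^{-\Omega(nL)}$, so answering these by raising the precision costs $\Omega(n^3L)$ bits. Exact triangular factors are equally long. Yet the answers themselves are short. The polynomial $\det(\lambda B-A)$, whose roots are the generalised eigenvalues, occupies only $O(n^2L)$ bits. So do the leading principal minors, whose ratios are the Cholesky pivots.

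We show that both can be certified with $n^2L\cdot2^{O(\sqrt{\log n})}$ bits, by a verifier that uses logarithmic space and time nearly linear in the proof length.

The protocols rest on one algebraic fact. The adjugate of an $m\times m$ polynomial matrix $P$ solves $PZ=gI$, but its entries can be $m$ times larger than those of $P$ in both degree and bit length. We prove that if an error of rank $m/K$ is tolerated, they need only be $O(K)$ times larger. The error term yields a new matrix with $K^2$ times fewer entries, each $O(K^2)$ times longer. So the dimension can be driven to zero while the total size hardly grows.

Section 2 gives background. Section 3 proves the adjugate lemma, the two protocols and a matching lower bound. Section 4 applies them to regression, PCA and LDA, and Section 5 discusses the cost to the server.

## 2 Preliminaries

### 2.1 Annotated Data Stream Model

We use the model of Chakrabarti et al. (2009). A *verifier* with private random bits reads a stream of updates to the input. A computationally unbounded *helper* then sends one message containing a claimed answer and a proof. The verifier reads the message once, and accepts or rejects.

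**Definition 1.** *An $(h,v)$-protocol has message length $O(h)$ and verifier memory $O(v)$, in bits. For each valid input, some message with the correct answer is always accepted. Any message with an incorrect answer is accepted with probability at most $1/3$.*

### 2.2 Fingerprint Techniques

**Sizes.** Fixed precision inputs are scaled to integers, and we assume $L\ge\log n$. Logarithms are to base 2. For a matrix $X$ over $\mathbb Z[\lambda]$, let $|X|$ be the sum of the absolute values of all coefficients of all entries, so that $|XY|\le|X||Y|$.

We say $X$ has *type* $(d,b)$ if its entries have degree at most $d$ and $|X|\le2^b$. We always take $b$ large enough that $b>d$ and the dimensions of $X$ are at most $2^b$. A pencil $\lambda B-A$ with $L$-bit entries has type $(1,O(L))$. We write $\eta$ for a factor $2^{O(\sqrt{\log n})}$, which may change from line to line.

**Fingerprints.** The verifier chooses a secret prime $\ell$ and secret $\alpha,\beta,\xi\in\mathbb F_\ell$, and sets
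$$\mathrm{fp}(X)=\sum_{i,j}X_{ij}(\xi)\,\alpha^i\beta^j \bmod \ell .$$
This is linear, and can be updated as coefficients arrive in any order. As in Cormode and Hickey's multiplication check,
$$\mathrm{fp}(YZ)=\sum_k\Big(\sum_iY_{ik}(\xi)\alpha^i\Big)\Big(\sum_jZ_{kj}(\xi)\beta^j\Big).$$

Our proofs are lists of polynomial matrices, written out coefficient by coefficient, together with *claims*. A claim states that one matrix is a sum or product of others. It may instead state that a matrix arises from others by scaling, transposing, extracting or assembling blocks, differentiating, or substituting an integer for $\lambda$.

**Lemma 1.** *Suppose the input and the proof have at most $N$ bits, counting a matrix each time it is used, and that only $O(1)$ matrices must be remembered at a time. Then $O(\log N)$ bits of memory and $N\,\mathrm{polylog}\,N$ time suffice to check the proof. True claims are always accepted, and a list containing a false claim is accepted with probability at most $1/N$.*

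*Proof.* Draw $\ell$ from the primes in $[N^\gamma,2N^\gamma]$ for a large constant $\gamma$, and remember matrices by their fingerprints. The helper repeats the operands of each claim. For a product, it interleaves the columns of the first factor with the rows of the second. The verifier compares each repetition with the stored fingerprint, and also computes the fingerprint that the result should have.

Each comparison evaluates an integer polynomial in $\alpha,\beta,\xi$ that does not depend on the verifier's choices. Its degree and coefficient length are $N^{O(1)}$. If a claim or repetition is wrong, one such polynomial is nonzero. It vanishes identically modulo only $N^{O(1)}$ primes, and for the other primes the Schwartz–Zippel lemma applies. $\square$

A congruence modulo a public prime becomes a claim once the helper supplies the quotient. Conditions such as "this polynomial is nonzero" or "this matrix is unit triangular" are checked by inspection.

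### 2.3 Related Work

Randomised checking of matrix products begins with Freivalds (1979). Daruki et al. (2015) and Cormode and Hickey (2018) give streaming protocols for products and approximate eigenpairs.

Exact certificates have been studied in computer algebra. Kaltofen et al. (2011) give near-quadratic certificates for the rank and determinant of a single integer matrix. Their certificate for the characteristic polynomial has cubic size. Using their determinant certificate at $n+1$ points, or for $n$ minors, solves our two problems with about $n^3L$ bits. We know of no subcubic one-message certificate for either problem without cryptographic assumptions.

With interaction or the Fiat–Shamir heuristic, near-quadratic size is known for the characteristic polynomial and the signature (Dumas and Kaltofen, 2014; Dumas et al., 2020). Dumas and Kaltofen ask whether the cryptographic assumption can be removed. The case $B=I$ of Theorem 2 removes it as far as size and verification time are concerned.

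When $B=I$, block Krylov methods are also available (Kaltofen and Villard, 2005; see Villard, 2026, for recent work over general rings). They exploit the slow growth of the powers of $A$. This is lost for a pencil, since $B^{-1}A$ can already have entries of $\Omega(nL)$ bits.

Several ingredients of our proof are classical:

- Exchanging dimension for degree is standard for polynomial matrices over a field (Giorgi et al., 2003).
- We find short integer relations by the pigeonhole argument of Siegel (1929).
- Step 2 of Lemma 3 is an arithmetic analogue of an argument of Flanders (1962) on spaces of matrices of bounded rank.
- Reading the multiplicities of known factors from one modular image appears in Dumas et al. (2005).

## 3 Linear Algebraic Checks

### 3.1 Small Adjugates up to Low Rank

We first show that a dense subset of a box generates a fixed multiple of every unit vector, using small coefficients.

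**Lemma 2.** *Let $S\subseteq\{0,\dots,N-1\}^m$ have at least $N^m/D$ elements, where $D\geq1$ is an integer and $N\ge2mD$. There is an integer $1\le Q\le3D$ such that each $Qe_j$ is an integer combination of elements of $S$ whose coefficients have absolute sum $O(mDN)$.*

*Proof.* For each $i$, some line parallel to $e_i$ contains at least $N/D\ge2$ points of $S$. Hence $q_ie_i\in S-S$ for some $1\le q_i\le2D$. Let $N_i$ be the least multiple of $q_i$ that is at least $N$, so $N_i\le N(1+1/m)$.

The group $\Gamma=\prod_i\mathbb Z/N_i\mathbb Z$ has order at most $3N^m$, and $S$ embeds in it. The subgroup $\Gamma_0$ generated by $S$ therefore has index $Q\le3D$. In the Cayley graph of $\Gamma_0$ with generators $\pm S$, each closed neighbourhood has at least $|\Gamma|/(3D)$ elements. The closed neighbourhoods of every third vertex on a shortest path are disjoint, so the diameter is less than $9D$.

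Now $Qe_j\in\Gamma_0$. So in $\mathbb Z^m$ it equals a signed sum of at most $9D$ elements of $S$, plus a vector whose $i$th coordinate is a multiple of $q_i$ of absolute value at most $12DN$. Write that vector using the differences $q_ie_i$. $\square$

**Lemma 3.** *There is an absolute constant $c$ with the following property. Let $P$ be a nonsingular $m\times m$ matrix of type $(d,b)$, and let $K\ge1$ be an integer. Then there are $r\le m/K$, a nonzero $g\in\mathbb Z[\lambda]$, and matrices $Z,C,U$ over $\mathbb Z[\lambda]$ of sizes $m\times m$, $m\times r$ and $r\times m$, such that*
$$gI_m=PZ+CU \tag{1}$$
*and $P'=gI_r-UC$ is nonsingular. All of $g,Z,C,U,P'$ have type $(cKd,cKb)$.*

*Proof.* If $m\le2K$, take $r=0$, $g=\det P$ and $Z=\operatorname{adj}P$. (The empty matrix has determinant 1.) Otherwise put
$$E=28Kd+1,\qquad H=2^{28Kb},\qquad \Omega=\{0,\dots,2H^5-1\}^m .$$
Our conventions give $m\le H^{1/28}$ and $E\le\log H\le H^{1/4}$. In particular, $2mE\le H$ and $48E^2\le H$.

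*Step 1: each vector has its own denominator.* Call a list $y_1,\dots,y_k\in\Omega$ *free* if it satisfies no relation
$$f_1y_1+\dots+f_ky_k=Px$$
of the following kind. The $f_i\in\mathbb Z[\lambda]$ are not all zero, and have degree below $E$ and coefficients of absolute value at most $H$. The entries of $x\in\mathbb Z[\lambda]^m$ have degree below $E$ and coefficients of absolute value at most $H^7$.

We claim that a free list has $k\le m/(2K)$. Sublists of free lists are free, so it suffices to consider $k\le m$. Let the coefficients of the $f_i$ range over $[0,H)$ and those of $x$ over $[0,H^7)$. The vectors $\sum_if_iy_i-Px$ are all distinct, because the list is free and $P$ is nonsingular. Each has $m(E+d)$ coefficients, of absolute value at most $(2^b+1)H^7$. Therefore
$$H^{kE}H^{7mE}\le(2^{b+2}H^7)^{m(E+d)} .$$
Taking logarithms, and using $E+d\le2E$ and $b+2\le3b$, gives
$$\frac km\le\frac{7d}{E}+\frac{6b}{\log H}\le\frac{13}{28K},$$
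which proves the claim.

Let the columns of $Y$ be a longest free list. Appending any $y\in\Omega$ creates a relation, and this relation must involve $y$. So for each $y\in\Omega$ we can fix a nonzero polynomial $f_y$, of degree below $E$ and with coefficients at most $H$ in absolute value, such that $f_yy$ is *short over $Y$*. This means that it equals $Px+Yu$, where $x$ and $u$ have degree below $E$ and integer coefficients of absolute value $H^{O(1)}$. All implied constants in this proof are absolute.

*Step 2: many vectors share a denominator.* Take integer vectors $y\in[0,H^5)^m$ and $w\in[0,H^4)^m$. The points $y_t=y+tw$, for $0\le t<2E$, lie in $\Omega$. There are integers $c_t$, not all zero, with
$$\sum_tc_tf_{y_t}=0,\qquad|c_t|\le R:=4EH .$$
Indeed, there are $(R+1)^{2E}$ combinations with weights in $\{0,\dots,R\}$, and they take at most $(R^2+1)^E$ values.

Choose $s$ with $c_s\ne0$ and put $z=y_s$, so that $y_t=z+(t-s)w$. Let $\Lambda=\operatorname{lcm}(1,\dots,2E)\le4^{2E}\le H^4$. Then
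$$\sum_{t\ne s}\frac{\Lambda c_t}{t-s}\,f_{y_t}y_t=\Big(\sum_{t\ne s}\frac{\Lambda c_t}{t-s}f_{y_t}\Big)z-\Lambda c_sf_z\,w .$$
The left side is short over $Y$. Hence $\Lambda c_sf_zw$ is short over the matrix $[\,Y\ z\,]$.

There are $H^{5m}H^{4m}$ pairs $(y,w)$. The number of possible triples $(z,s,c_s)$ is at most
$$(H^5+2EH^4)^m\cdot2E\cdot8EH\le48E^2H\cdot H^{5m}\le H^{5m+2}.$$
Some triple therefore arises from at least $H^{4m-2}$ pairs. These pairs have distinct $w$, because $y=z-sw$. Fix this triple, let $S$ be the set of these $w$, and put
$$C=[\,Y\ z\,],\qquad g_0=\Lambda c_sf_z\ne0.$$
Then $g_0w$ is short over $C$ for every $w\in S$. The matrix $C$ has $r\le m/(2K)+1\le m/K$ columns.

*Step 3: all vectors share a denominator.* Apply Lemma 2 to $S$ with $N=H^4$ and $D=H^2$, and set $g=Qg_0$. Each $ge_j$ is a combination of the vectors $g_0w$ with total weight $H^{O(1)}$, so it is short over $C$. Collecting these $m$ expressions gives (1), with degrees at most $28Kd$ and norms $H^{O(1)}$.

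*Step 4: nonsingularity.* For any integer matrix $T$, equation (1) is preserved by the replacements
$$U\leftarrow U(I+PT),\qquad Z\leftarrow Z+(ZP-gI)T .$$
Regard $\det(gI_r-U(I+PT)C)$ as a polynomial in the entries of $T$ over $\mathbb Q(\lambda)$. It has degree at most $r$, and equals $g^r\neq0$ at $T=-P^{-1}$. So it is nonzero for some $T$ with entries in $\{0,\dots,r\}$. With this $T$, all degrees are at most $29Kd$ and all norms remain $H^{O(1)}$. $\square$

We use two consequences of (1). They hold over any integral domain, for any matrices satisfying (1) with $g\ne0$ and $P'=gI_r-UC$:
$$\det P\cdot\det Z=g^{m-r}\det P', \tag{2}$$
$$P(ZC)=CP'. \tag{3}$$
The first is Sylvester's determinant identity applied to $PZ=gI-CU$. The second is (1) multiplied on the right by $C$. From now on we take $K=2^{\lceil\sqrt{\log n}\rceil}$.

### 3.2 Cholesky Pivots

Write $\Delta_i$ for the leading principal minor of order $i$, with $\Delta_0=1$. The $i$th *pivot* is $\Delta_i/\Delta_{i-1}$. For a positive definite matrix, it is the square of the $i$th diagonal entry of the Cholesky factor.

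**Theorem 1.** *There is an $(\eta n^2L,\ \log nL)$-protocol for computing $\Delta_1,\dots,\Delta_n$ exactly, for any $n\times n$ matrix with $L$-bit integer entries whose leading principal minors are nonzero.*

*Proof.* For later use we describe the proof for a matrix of type $(d,b)$. The theorem is the case $d=0$, $b=O(L)$. Pad with an identity block so that $n$ is a power of $K$. This affects only $\eta$ and the constant in $b$.

A *task* $(M,k)$ asks for the last $k$ pivots of a matrix $M$ of order $m$. It also asks for proof that $\Delta_{m-k}(M),\dots,\Delta_m(M)$ are nonzero. The root task is the input, with $k=n$.

*Splitting a task.* If $k>1$, divide the $k$ positions into $K$ consecutive groups. For one group, write the leading submatrix ending with that group as
$$\begin{pmatrix}P&Y\\X&D\end{pmatrix},$$
where $D$ has order $k/K$. The pivots in the group are those of the Schur complement $D-XP^{-1}Y$.

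If $P$ is empty, the child task is $(D,k/K)$. Otherwise the helper applies Lemma 3 to $P$. It then appends the columns of $Y$ to $C$ and the same number of zero rows to $U$. Equation (1) still holds, and the enlarged $P'=gI-UC$ is block triangular and nonsingular. Let $J$ select the appended columns, so that $Y=CJ$. The child task is $(M',k/K)$, where
$$M'=\begin{pmatrix}P'&J\\XZC&D\end{pmatrix}.$$
The verifier checks (1), that $g\ne0$, and the construction of $M'$.

Suppose the child establishes that $P'$ is nonsingular. Then $P$ is nonsingular by (2), and (3) gives
$$XP^{-1}Y=XP^{-1}CJ=(XZC)P'^{-1}J .$$
So the two Schur complements are equal, and the child's pivots are the group's pivots. This proves the reduction sound. It also shows that an honest helper's child task has the required nonzero minors.

*Leaves.* When $k=1$, use the same block notation, with $D$ a scalar. The helper sends $g\ne0$ and $Z$ with $PZ=gI$, using the adjugate. For the $i$th leaf it also sends the claimed minor $\Delta_i\neq0$ of the input. The verifier checks
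$$g\Delta_i=\Delta_{i-1}(gD-XZY).$$
By induction from the leaves, these checks force all claimed minors to be correct.

*Costs.* At depth $j\le\sqrt{\log n}+1$ there are $K^j$ tasks, each with $k=n/K^j$. A child has order at most $(m+2k)/K$, so these tasks have order $m_j\le(2j+1)n/K^j$. Their type is $((c_1K)^jd,(c_1K)^jb)$ for an absolute constant $c_1$.

Splitting them uses $O(K^{j+1}m_j^2)$ matrix entries, each of type $((c_1K)^{j+1}d,(c_1K)^{j+1}b)$, and
$$K^{j+1}m_j^2\,(c_1K)^{j+1}\le(2j+1)^2c_1^{j+1}K^2n^2\le\eta n^2. \tag{4}$$
The $n$ leaves have order $O(\sqrt{\log n})$, so their adjugates add only a polylogarithmic factor. For $d=0$, the total is $\eta n^2b$ bits.

The helper presents the tree level by level, from left to right. The verifier remembers a level as one fingerprint, that of the block diagonal matrix of its tasks. The helper repeats each task when its turn comes, and the repetitions are checked together at the end of the level. Thus $O(1)$ fingerprints suffice, and Lemma 1 applies. $\square$

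**Corollary 1.** *Let $P$ be an $n\times n$ matrix of type $(d,b)$ with nonzero leading principal minors. For all but $\mathrm{poly}(nb)$ primes $p$, the polynomial $\det P\bmod p$ is nonzero and can be certified with $\eta n^2(d+1)(b+\log p)$ bits.*

*Proof.* Build the tree over $\mathbb Z[\lambda]$ and send its reduction modulo $p$. By (4) it has $\eta n^2(d+1)$ coefficients, and the quotients in the congruences have $O(b+\log p)$ bits per coefficient. The soundness argument works over the integral domain $\mathbb F_p[\lambda]$.

For completeness, each $g$ and each $\Delta_i$ must remain nonzero modulo $p$. There are $\mathrm{poly}(n)$ of them, and each has a nonzero coefficient of $\mathrm{poly}(nb)$ bits. $\square$

### 3.3 Generalised Eigenvalues

For $d\ge1$, the whole tree is too large to send over $\mathbb Z[\lambda]$. A single chain of applications of Lemma 3 is small enough, and it confines the roots of the determinant to a known set. One prime then determines their multiplicities, and one evaluation determines the scale.

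**Theorem 2.** *There is an $(\eta n^2(d+1)b,\ \log nb)$-protocol for the exact determinant of any $n\times n$ matrix $P$ of type $(d,b)$. In particular, there is an*
$$\big(n^2L\cdot2^{O(\sqrt{\log n})},\ \log nL\big)\text{-protocol}$$
*for $\det(\lambda B-A)$, for arbitrary $A$ and $B$ with $L$-bit integer entries. The verifier checks the message in time linear in its length, up to polylogarithmic factors.*

*Proof.* Let $\chi=\det P$, and let $\hat\chi$ be the helper's claim. We first treat claims $\hat\chi\ne0$.

*Preparation.* The honest helper picks $a\in\{0,\dots,nd\}$ with $\chi(a)\ne0$. It also picks a unit upper triangular integer matrix $S$ such that all leading principal minors of $SP(a)$ are nonzero.

Such an $S$ exists with entries in $\{0,\dots,n^2\}$. The first $k$ rows of a generic $S$ span a generic $k$-dimensional subspace, and the first $k$ columns of $P(a)$ are independent. So each minor is a nonzero polynomial in the entries of $S$, and their product has degree at most $n^2$.

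The verifier checks the shape of $S$ and replaces $P$ by $SP$. The determinant is unchanged, and the type becomes $(d,O(b))$.

*Roots.* Put $P_0=P$. While $P_j$ is nonempty, the helper applies Lemma 3 to it and sends $g_j,Z_j,C_j,U_j$ and $P_{j+1}=g_jI-U_jC_j$. The verifier checks this equation, equation (1), and $g_j\ne0$. The last matrix is empty and has determinant 1. By (2), $\chi$ is therefore nonzero, and every complex root of $\chi$ is a root of some $g_j$.

The matrix $P_j$ has order at most $n/K^j$ and type $((cK)^jd,(cK)^jO(b))$. There are at most $\sqrt{\log n}+1$ steps. Step $j$ costs
$$O\big((n/K^j)^2\cdot(cK)^{j+1}(d+1)\cdot(cK)^{j+1}b\big)\le\eta n^2(d+1)b$$
bits. The product $F=\hat\chi\prod_jg_j$ is built up along the way. It has degree at most $\eta nd$, and $\log|F|\le\eta nb$.

The helper next sends $\rho,w\in\mathbb Z[\lambda]$ satisfying
$$\rho\,\frac{dF}{d\lambda}=Fw .$$
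A root of $F$ has smaller multiplicity in $dF/d\lambda$ than in $F$. So this identity proves that all roots of $\chi$ and $\hat\chi$ are roots of $\rho$.

The honest $\rho$ is the product of the distinct primitive irreducible factors of $F$. The product rule then gives $w\in\mathbb Z[\lambda]$. An integer factor $h$ of a nonzero integer polynomial $f$ satisfies $|h|\le2^{\deg f}|f|$ (Mignotte, 1974). Since $d<b$, both $\rho$ and $w$ fit in $\eta n^2(d+1)b$ bits.

*Multiplicities.* The helper names a prime $p\le\mathrm{poly}(nb)$, whose primality the verifier tests directly. It then proves three statements:

1. The leading coefficient of $\rho$ is not divisible by $p$.
2. The polynomial $\rho$ is squarefree modulo $p$. The proof is a congruence $\sigma\rho+\tau\,d\rho/d\lambda\equiv1$.
3. We have $\chi\equiv\hat\chi\not\equiv0\pmod p$. The proof is that of Corollary 1.

The leading coefficient and discriminant of the honest $\rho$ have $\mathrm{poly}(nb)$ bits. So only $\mathrm{poly}(nb)$ primes are unsuitable, and a suitable $p$ exists. As $\log p=O(b)$, the cost is within the stated bound.

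Suppose these checks hold, and let $\rho_i$ be the primitive irreducible factors of $\rho$ of positive degree. By Gauss's lemma,
$$\chi=\kappa\prod_i\rho_i^{e_i},\qquad\hat\chi=\hat\kappa\prod_i\rho_i^{\hat e_i}$$
for integers $\kappa,\hat\kappa$. By statements 1 and 2, the $\rho_i$ remain nonconstant and pairwise coprime modulo $p$. Statement 3 then forces $e_i=\hat e_i$ for all $i$. Hence $\hat\chi$ is a constant multiple of $\chi$.

*Scale.* The entries of $P(a)$ have $O((d+1)b)$ bits. The helper certifies the nonzero integer $\det P(a)$ by Theorem 1, and the verifier checks that it equals $\hat\chi(a)$. It follows that $\hat\chi=\chi$.

*The zero polynomial.* If $\chi=0$, let $k$ be least such that the first $k$ columns of $P$ are dependent over $\mathbb Q(\lambda)$. Let $X$ consist of those columns, and let $X_0$ consist of the first $k-1$. Then
$$\det(X^TX+e_ke_k^T)=\det(X^TX)+\det(X_0^TX_0).$$
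By the Cauchy–Binet formula, a Gram determinant over $\mathbb Q(\lambda)$ is a sum of squares, and vanishes exactly when the columns are dependent. So the first and last determinants above are nonzero and equal. The helper certifies both by the protocol already described. Their equality proves $\det(X^TX)=0$, and hence $\chi=0$.

Only $O(1)$ matrices are remembered at any time, so Lemma 1 gives the verifier's memory, time and error bounds. $\square$

**Corollary 2.** *Let $A$ be symmetric and $B$ symmetric positive definite, with $L$-bit integer entries. Let $\theta=s/t$, where $s$ and $t>0$ are $O(L)$-bit integers. There is an $(\eta n^2L,\ \log nL)$-protocol for the numbers of generalised eigenvalues above, equal to and below $\theta$.*

*Proof.* Certify $\det(\lambda B-(tA-sB))$. Its roots are real, so by Descartes' rule the number of positive roots equals the number of sign changes in its coefficients. The lowest nonzero coefficient gives the multiplicity of zero. The verifier keeps both counts while reading. $\square$

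Taking $B=I$ and $\theta=0$ decides positive semi-definiteness exactly.

### 3.4 Lower Bound

**Theorem 3.** *Any $(h,v)$-protocol with $h,v\ge1$ for $\det(\lambda B-A)$, or for the leading principal minors, has $hv=\Omega(n^2L)$.*

*Proof.* Retrieving one of $N$ streamed bits, whose index arrives last, requires $hv=\Omega(N)$ (Chakrabarti et al., 2009). Pack $\Theta(n^2L)$ bits into a square matrix $X$ of nonnegative $L$-bit integers, and suppose the wanted bit lies in $X_{ij}$. Consider
$$A=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad M=\begin{pmatrix}I&X&0\\0&I&e_j\\e_i^T&0&1\end{pmatrix}.$$
Let $B$ be the identity with diagonal entries $i$ and $n/2+j$ set to zero. The coefficient of $\lambda^{n-2}$ in $\det(\lambda B-A)$ is $-X_{ij}^2$. The leading principal minors of $M$ are $1,\dots,1,1+X_{ij}$. In both cases, the entries that depend on $(i,j)$ can be streamed last. $\square$

## 4 Statistical Analysis

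Let $X$ be an $N\times n$ data matrix whose rows arrive one at a time. All data values are integers of absolute value at most $M$, and we put $L=\log(2NnM)$. The verifier fingerprints $G=X^TX$ as a sum of outer products, following Cormode and Hickey (2018, Lemma 1). Our protocols need only a fingerprint of their input matrix, so the helper never repeats the data.

### 4.1 Ordinary Least Squares

Assume that the response $y$ and the columns of $X$ are linearly independent.

**Theorem 4.** *There is an $(\eta n^2L,\ \log nL)$-protocol for the exact residual sums of squares of all $n$ nested regressions of $y$ on the first $k$ columns of $X$, together with the exact diagonal of $G^{-1}$.*

These values give the sequential analysis of variance and the standard errors of all coefficients.

*Proof.* The $k$th residual sum of squares is the Gram determinant of $y$ and the first $k$ columns, divided by the Gram determinant of those columns alone. Two applications of Theorem 1 give all of these.

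For the diagonal, let $V$ have columns $e_1,-e_1,\dots,e_n,-e_n$, and let $W$ have columns $e_1,e_1,\dots,e_n,e_n$. Apply Theorem 1 to
$$\begin{pmatrix}G&V\\-W^T&I_{2n}\end{pmatrix}.$$
Its leading minor of order $n+2i$ is $\det G$. Its leading minor of order $n+2i-1$ is $\det(G+e_ie_i^T)=(1+(G^{-1})_{ii})\det G$. All its leading minors are positive, so the theorem applies. $\square$

### 4.2 Principal Component Analysis and Linear Discriminant Analysis

For LDA, each row carries one of $k$ labels, and we assume every class is nonempty. Let $s_j$ and $N_j$ be the sum and the number of the observations in class $j$, and let $s$ be the sum of all observations. The scatter matrices are
$$S_W=G-\sum_j\frac{s_js_j^T}{N_j},\qquad S_B=\sum_j\frac{s_js_j^T}{N_j}-\frac{ss^T}{N}.$$

**Theorem 5.** *There is an $(n^{2+o(1)}L,\ \log nL)$-protocol for the exact characteristic polynomial of the sample covariance matrix. There is an $((n+k)^{2+o(1)}L,\ \log((n+k)L))$-protocol for the exact polynomial $\det(\lambda S_W-S_B)$.*

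*Proof.* The integer matrix $NG-ss^T$ is $N(N-1)$ times the covariance matrix. Its fingerprint comes from that of $G$ and two vector fingerprints of $s$, so Theorem 2 applies.

For LDA, let $\Sigma$ have columns $s_1,\dots,s_k$, and form the integer pencil
$$\begin{pmatrix}\lambda G&(\lambda+1)\Sigma&-s\\ \Sigma^T&\operatorname{diag}(N_j)&0\\ s^T&0&N\end{pmatrix}.$$
Each labelled row makes an additive contribution to its fingerprint. Taking a Schur complement shows that its determinant is $N\prod_jN_j\cdot\det(\lambda S_W-S_B)$. Apply Theorem 2 to the pencil and to its lower right diagonal block. $\square$

## 5 Practical Considerations

These results are asymptotic, and we have not implemented them. The verifier does little beyond updating fingerprints, but the constant $c$ in Lemma 3 is large.

The main limitation is the helper's work. Once the nonzero conditions are checked, a proof consists of exact identities that can be tested in deterministic polynomial time. So a helper with an NP oracle can find one in polynomial time. However, Lemma 3 obtains short solutions of integer linear systems by counting, and we do not know an efficient algorithm that finds them. Our protocols therefore lack the low helper overhead of Cormode and Hickey's approximate checks.

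## 6 Concluding Remarks

Exact generalised eigenvalues and exact Cholesky pivots can be checked with essentially the communication and memory needed for rounded ones, and with no assumption on conditioning or eigenvalue gaps. Two questions remain. Can proofs of this length be produced in polynomial time? And can the factor $2^{O(\sqrt{\log n})}$ be made polylogarithmic?
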